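\documentclass[reqno,10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\cor}{Cor}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{\mathbb{P}}{\longrightarrow}}

\begin{document}

\title[Conditional correlation on estimated quantile sets]{Conditional correlation on estimated quantile sets: limit laws and optimal Berry--Esseen bounds}
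\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\k{a}czek, Jelito, Pitera and Wy\l{}oma\'nska (2024), `Conditional correlation estimation and serial dependence identification', proved that the sample quantile conditional correlation is asymptotically normal when the conditioning set is known. They left open the case used in practice, where the set is estimated. We settle this case. For every bivariate law with continuous margins and full support, and for every quantile split, we determine the distribution of the estimator up to an error of the optimal order $n^{-1/2}$. No density, smoothness or moment assumption is made. The expected central limit theorem holds for almost every split, with an additional variance term, but it can fail at a given split even for a bounded positive copula density. We also treat conditional autocorrelations of strongly mixing series, prove a Berry--Esseen bound under serial independence, and construct confidence intervals that remain valid where normality fails.
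\end{abstract}

\maketitle

\section{Introduction}

Pearson's coefficient needs second moments and reflects only linear dependence. Both drawbacks disappear when it is computed conditionally on rectangles whose sides are marginal quantile intervals. The resulting \emph{quantile conditional correlation} (QCC) requires no integrability, and \cite{JJP} showed that it vanishes on all such rectangles exactly when the two variables are independent.

The estimation of QCC was studied by \cite{PJPW}. They proved consistency of the natural estimator, whose rectangle is built from sample quantiles. Their central limit theorem (Theorem~4 there) concerns an auxiliary estimator that uses the true rectangle, and its time series version (Theorem~8 there) also requires an i.i.d.\ series. They expect normality to persist for the estimated rectangle and leave this open.

The closest results involve conditioning on one variable. \cite{JP} treat conditional variances and \cite{Woz} treat conditional covariances, in both cases for Gaussian samples. \cite{Sti} found all limit laws of the trimmed mean, and \cite{Bje} proved a Berry--Esseen bound for trimmed linear combinations of order statistics. Autocorrelations of trimmed residuals are studied in \cite{LN} and \cite{CWF} for i.i.d.\ innovations. For two-dimensional conditioning, the general method of \cite{VW} gives normality, without a rate, once a differentiability condition is assumed. Smoothness plays a similar role for empirical copulas; see \cite{Seg} and \cite{BSV}.

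In this paper we assume no smoothness. Let $R(\theta)$ be the QCC at the split $\theta=(p_1,q_1,p_2,q_2)$, and let $T_n$ be the estimation error multiplied by $\sqrt n$. Our main result, Theorem~\ref{th:main}, states that
\[
\sup_{x\in\bR}\Big|\bP[T_n\le x]-\bP\Big[G+\sqrt n\big(R(\theta+Z/\sqrt n)-R(\theta)\big)\le x\Big]\Big|\le \frac{C}{\sqrt n},
\]
where $G$ is the Gaussian limit of the known-set estimator and $Z$ is an explicit Gaussian vector independent of $G$. The order $n^{-1/2}$ cannot be improved. We show that every law with continuous, strictly increasing marginal distribution functions satisfies the expected central limit theorem at almost every split, and that exceptional splits do occur. They are caused by the dependence structure, whereas the non-normal limits of \cite{Sti} come from gaps in the support.

The difficulty is that about $\sqrt n$ observations lie between the true and the estimated rectangle, so direct linearisation typically leaves a remainder of order $n^{-1/4}$. We avoid this remainder by a two-dimensional version of the conditioning argument of \cite{Sti}. Since $R$ is only Lipschitz, we then replace Taylor expansion by an integration by parts of Koksma--Hlawka type; \cite{RWZ} use this device for copula processes.

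Section~\ref{S:prelim} fixes the notation. Section~\ref{S:est} contains the main theorem, the limit laws and the examples showing sharpness. Section~\ref{S:ts} deals with time series; there we obtain a rate for i.i.d.\ series and a limit theorem without a rate for mixing series. Section~\ref{S:app} applies the results to confidence intervals and to tests of serial independence.

\section{Preliminaries}\label{S:prelim}

Let $(X,Y)$ have continuous and strictly increasing marginal distribution functions $F_X,F_Y$ with inverses $Q_X,Q_Y$, and put $U:=F_X(X)$, $V:=F_Y(Y)$. A function of $(x,y)$ written under $\E$ is evaluated at $(X,Y)$. We write $[\cdot]$ for the integer part and $\Phi$ for the standard normal distribution function.

A \emph{split} is a point $s\in(0,1)^4$ with $s_1<s_2$ and $s_3<s_4$. It defines the set
\[
A_s:=[Q_X(s_1),Q_X(s_2)]\times[Q_Y(s_3),Q_Y(s_4)].
\]
Let $\cS$ be the set of splits with $\E 1_{A_s}>0$. For $s\in\cS$, let $R(s):=\cor_{A_s}(X,Y)$ be the correlation of $X$ and $Y$ given $(X,Y)\in A_s$. We set $R:=0$ on $\bR^4\setminus\cS$. On $\cS$ we have $R(s)=g(m(s))$, where
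\[
w(x,y):=(1,x,y,xy,x^2,y^2),\qquad m(s):=\E[w1_{A_s}],\qquad
g(t):=\frac{t_1t_4-t_2t_3}{\sqrt{(t_1t_5-t_2^2)(t_1t_6-t_3^2)}}.
\]
The margins have no atoms, so the conditional variances are positive and $g$ is smooth near $m(s)$. With $\tilde x,\tilde y$ denoting $x,y$ standardised by the conditional means and variances on $A_s$, put
\[
\psi_s(x,y):=\nabla g(m(s))\cdot w(x,y)=\frac{\tilde x\tilde y-\tfrac12R(s)(\tilde x^2+\tilde y^2)}{m_1(s)},\qquad \tau(s):=\E[\psi_s^21_{A_s}].
\]
Note that $\E[\psi_s1_{A_s}]=0$. For any $s\in(0,1)^4$, let $\Sigma(s)$ be the covariance matrix of
\[
J_s(X,Y):=\big(1_{\{U\le s_1\}},1_{\{U\le s_2\}},1_{\{V\le s_3\}},1_{\{V\le s_4\}}\big).
\]
This vector has mean $s$.

We fix $\theta=(p_1,q_1,p_2,q_2)\in\cS$ and write $A,\psi,\tau,\Sigma$ for the above objects at $s=\theta$. We define
\[
D_n(z):=\sqrt n\big(R(\theta+z/\sqrt n)-R(\theta)\big),\qquad z\in\bR^4,
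\]
and let $G\sim\cN(0,\tau)$ and $Z=(Z_1,\dots,Z_4)\sim\cN_4(0,\Sigma)$ be independent. The letters $C,c,\delta$ denote positive constants that do not depend on $n$, with $\delta$ small. When proving rates we may and do assume that $n$ is large.

\begin{lemma}\label{lm:lip}
The set $\cS$ is open, the maps $m(\cdot)$, $R(\cdot)$ and $\tau(\cdot)$ are locally Lipschitz on $\cS$, and $\Sigma(\cdot)$ is Lipschitz. Moreover,
\begin{equation}\label{eq:lin}
R(\theta+z)-R(\theta)=\E[\psi1_{A_{\theta+z}}]+O(|z|^2),\qquad z\to0.
\end{equation}
\end{lemma}

\begin{proof}
Since $U$ and $V$ are uniform, both $\E|1_{A_s}-1_{A_t}|$ and $\E|J_s-J_t|$ are at most $\sum_j|s_j-t_j|$. Also, $w$ is bounded on $A_s$, locally uniformly in $s$. This gives the first claims. For \eqref{eq:lin}, expand $g$ at $m(\theta)$ and use $\E[\psi1_A]=0$.
\end{proof}

In particular, the functions $D_n$ vanish at $0$ and have a common Lipschitz constant on the balls $|z|\le\delta\sqrt n$.

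\begin{remark}[Non-degeneracy]\label{rm:nd}
If $(X,Y)$ has full support, then every split belongs to $\cS$, $\tau>0$, and $\Sigma$ is invertible. Indeed, $\psi$ is a non-zero polynomial, and the nine possible values of $J_\theta$ have positive probabilities and span $\bR^4$ affinely.
\end{remark}

\section{Distribution of the conditional correlation estimator}\label{S:est}

Let $\xi_i=(X_i,Y_i)$, $i\le n$, be an i.i.d.\ sample from $(X,Y)$, and put $U_i:=F_X(X_i)$, $V_i:=F_Y(Y_i)$. Using order statistics, define
\[
k:=([np_1]+1,[nq_1],[np_2]+1,[nq_2]),\quad
\hat\theta:=(U_{(k_1)},U_{(k_2)},V_{(k_3)},V_{(k_4)}),\quad \hat Z:=\sqrt n(\hat\theta-\theta).
\]
Then $\hat A:=A_{\hat\theta}=[X_{(k_1)},X_{(k_2)}]\times[Y_{(k_3)},Y_{(k_4)}]$ is the estimated set of \cite{PJPW}. Their estimators $\widehat\cor_A$ and $\overline\cor_A$ are the sample correlations of the observations in $\hat A$ and in $A$, respectively, with value $0$ if undefined. We study
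\[
T_n:=\sqrt n\big(\widehat\cor_A-R(\theta)\big).
\]

We need two auxiliary bounds. The first is a direct consequence of \cite{CS}.

\begin{lemma}\label{lm:cs}
Let $K,L\ge1$, and consider at most $N$ independent centred random vectors $(a_i,b_i)\in\bR\times\bR^6$ bounded by $K$. Put $W:=N^{-1/2}\sum a_i$ and $M:=N^{-1/2}\sum b_i$, and assume $v:=\var W\ge1/K$. If $|T-W|\le KN^{-1/2}(L+|M|^2)$, then
\[
\sup_x\big|\bP[T\le x]-\Phi(x/\sqrt v)\big|\le C(K)\,L/\sqrt N.
\]
\end{lemma}

\begin{proof}
Let $\Delta:=KN^{-1/2}(L+|M|^2)$, and let $\Delta_i$ be $\Delta$ with $b_i$ deleted. Then $(\Delta_i,W-a_i/\sqrt N)$ is independent of $(a_i,b_i)$. Under this condition, Theorem~2.1 in \cite{CS} gives
\[
\sup_x\big|\bP[W\pm\Delta\le x]-\Phi(x/\sqrt v)\big|\le\frac{6.1\sum\E|a_i|^3}{(Nv)^{3/2}}+\frac{\E|W\Delta|}{v}+\frac{\sum\E|a_i(\Delta-\Delta_i)|}{v\sqrt N}.
\]
Since $\E|M|^4\le C$ and $|\Delta-\Delta_i|\le C(1+|M|)/N$, the right side is at most $CL/\sqrt N$. Finally, $W-\Delta\le T\le W+\Delta$.
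\end{proof}

The second bound concerns orthants pointing away from the origin. For $z\in\bR^4\setminus\{0\}$, let
\[
\mathcal O_z:=\{y\in\bR^4\colon y_j>z_j\text{ whenever }z_j>0,\text{ and }y_j\le z_j\text{ whenever }z_j<0\}.
\]

\begin{lemma}\label{lm:orth}
If $\Sigma$ is invertible, then for all $z\ne0$, with $r:=|z|_\infty$,
\[
\big|\bP[\hat Z\in\mathcal O_z]-\bP[Z\in\mathcal O_z]\big|\le Cn^{-1/2}(1+r)e^{-r}.
\]
\end{lemma}

\begin{proof}
Choose a signed coordinate vector $\ell$ with $\ell\cdot z=r$, so that $\ell\cdot y\ge r$ on $\mathcal O_z$. In particular, $\bP[Z\in\mathcal O_z]\le Ce^{-r}$. Put $s:=\theta+z/\sqrt n$. If $s\notin(0,1)^4$, then $\bP[\hat Z\in\mathcal O_z]=0$ and $r>\delta\sqrt n$, so the claim holds. Otherwise let
\[
Z':=\frac{k-n\theta}{\sqrt n}-\frac1{\sqrt n}\sum_{i=1}^n\big(J_s(\xi_i)-s\big).
\]
Each of the inequalities $\hat Z_j\le z_j$ and $Z'_j\le z_j$ says that the $j$th coordinate of $\sum_iJ_s(\xi_i)$ is at least $k_j$. Hence $\{\hat Z\in\mathcal O_z\}=\{Z'\in\mathcal O_z\}$.

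For $\Xi\in\{Z,Z'\}$, let $\bP_\Xi$ be the probability measure with density proportional to $e^{\ell\cdot\Xi}$. Then
\begin{equation}\label{eq:tilt}
\bP[\Xi\in\mathcal O_z]=\E\big[e^{\ell\cdot\Xi}\big]\int_r^\infty e^{-t}\,\bP_\Xi[\Xi\in\mathcal O_z,\ \ell\cdot\Xi\le t]\,dt.
\end{equation}
The vectors $J_s$ and $k-n\theta$ are bounded. By Taylor's formula, on $|\eta|\le1$ the function $\log\E e^{\eta\cdot Z'}$ and its first two derivatives agree with those of $\frac12\eta^T\Sigma(s)\eta$ up to $O(n^{-1/2})$, uniformly in $s$. Thus both probabilities in \eqref{eq:tilt} are at most $Ce^{-r}$, which suffices for $r>\delta\sqrt n$.

Let $r\le\delta\sqrt n$ and $\varepsilon:=(1+r)/\sqrt n$. By Lemma~\ref{lm:lip}, $\Sigma(s)=\Sigma+O(\varepsilon)$, so $\E e^{\ell\cdot Z'}=\E e^{\ell\cdot Z}+O(\varepsilon)$. Under $\bP_Z$ we have $Z\sim\cN_4(\Sigma\ell,\Sigma)$. Under $\bP_{Z'}$ the summands of $Z'$ are still i.i.d.\ and bounded, and $Z'$ has mean $\Sigma\ell+O(\varepsilon)$ and covariance $\Sigma+O(\varepsilon)$. For small $\delta$, this covariance has a uniformly bounded inverse.

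For i.i.d.\ centred vectors $\eta_i\in\bR^d$ with identity covariance, the law of $n^{-1/2}\sum\eta_i$ differs from $\cN_d(0,I)$ by at most $C(d)\E|\eta_1|^3/\sqrt n$ on convex sets \citep{Ben}. Also, a non-degenerate Gaussian law is locally Lipschitz in its parameters with respect to total variation. As the sets in \eqref{eq:tilt} are convex, the two tilted probabilities differ by $O(\varepsilon)$, uniformly in $t$. Integration completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Assume that $\tau>0$ and $\Sigma$ is invertible; for instance, let $(X,Y)$ have full support. Then there is $C$, depending only on $\theta$ and the law of $(X,Y)$, such that
\begin{equation}\label{eq:main}
\sup_{x\in\bR}\big|\bP[T_n\le x]-\bP[G+D_n(Z)\le x]\big|\le\frac C{\sqrt n},\qquad n\ge1.
\end{equation}
If in addition $R(\theta+z)=R(\theta)+\nabla R(\theta)\cdot z+O(|z|^{1+\gamma})$ for some $\gamma\in(0,1]$, then
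\begin{equation}\label{eq:be}
\sup_{x\in\bR}\big|\bP[T_n\le x]-\Phi(x/\sigma)\big|\le Cn^{-\gamma/2},\qquad \sigma^2:=\tau+\nabla R(\theta)^T\Sigma\,\nabla R(\theta).
\end{equation}
\end{theorem}

\begin{proof}
Fix $x$ and put $\phi(y):=\Phi((x-y)/\sqrt\tau)$. This function and its first four derivatives are bounded uniformly in $x$, and all estimates below are uniform in $x$. We have $\bP[G+D_n(Z)\le x]=\E\phi(D_n(Z))$.

\emph{Step 1: the observations inside $\hat A$ are conditionally i.i.d.}
Almost surely there are no ties in either coordinate. Let $I$ be the set of $i$ with $\xi_i$ in the interior of $\hat A$. Put $N:=|I|$ and $\cG:=\sigma(I,(\xi_i)_{i\notin I})$.

Fix a possible value $I_0$ of $I$, so that $N_0:=|I_0|<\min(k_2-k_1,k_4-k_3)$. Let $s_1,s_2$ be the order statistics of $(U_i)_{i\notin I_0}$ of ranks $k_1$ and $k_2-N_0$. Let $s_3,s_4$ be those of $(V_i)_{i\notin I_0}$ of ranks $k_3$ and $k_4-N_0$. Deleting or inserting $N_0$ values strictly between two order statistics keeps the lower rank and shifts the upper rank by $N_0$. Therefore, up to a null set,
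\[
\{I=I_0\}=\{\xi_i\in\operatorname{int}A_s\text{ for all }i\in I_0\}\cap\{\xi_i\notin\operatorname{int}A_s\text{ for all }i\notin I_0\},
\]
and $\hat\theta=s$ on this event. Both $s$ and the last event depend only on $(\xi_i)_{i\notin I_0}$. So $\hat\theta$ is $\cG$-measurable. By Fubini's theorem, given $\cG$, the vectors $(\xi_i)_{i\in I}$ are i.i.d.\ with the law of $(X,Y)$ conditioned on $A_s$, where $s=\hat\theta$.

The coordinates of $\hat\theta$ have beta distributions, and comparing ranks shows that $N$ differs from $\sum_i1_A(\xi_i)$ by at most $C(1+|\sum_iJ_\theta(\xi_i)-k|)$. Hence
\begin{equation}\label{eq:mom}
\E|\hat Z|^2\le C,\qquad \E|N/n-m_1(\theta)|\le C/\sqrt n.
\end{equation}
Thus the event $\mathcal E:=\{|\hat\theta-\theta|\le\delta,\ N\ge nm_1(\theta)/2\}\in\cG$ has probability $1-O(n^{-1/2})$.

\emph{Step 2: conditional normal approximation.}
Work on $\mathcal E$, given $\cG$, with $s=\hat\theta$. Put
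\[
\mu:=m(s)/m_1(s),\qquad M:=N^{-1/2}\sum_{i\in I}\big(w(\xi_i)-\mu\big).
\]
At most four observations lie on the boundary of $\hat A$, and $g$ is homogeneous of degree zero. Hence $g(\mu)=R(s)$ and $\widehat\cor_A=g(\mu+M/\sqrt N+O(1/N))$. It follows that
\begin{equation}\label{eq:taylor}
\big|\sqrt N\big(\widehat\cor_A-R(s)\big)-\nabla g(\mu)\cdot M\big|\le CN^{-1/2}(1+|M|^2).
\end{equation}
For $|M|\le c\sqrt N$ this is Taylor's formula, and otherwise it holds because the left side is at most $C\sqrt N$.

Since $\nabla g(\mu)\cdot w=m_1(s)\psi_s$, the conditional variance of $\nabla g(\mu)\cdot M$ is $v:=m_1(s)\tau(s)\ge c$. Also, $T_n=\sqrt n(\widehat\cor_A-R(s))+D_n(\hat Z)$. Lemma~\ref{lm:cs} now gives, on $\mathcal E$,
\[
\bP[T_n\le x\mid\cG]=\Phi\bigg(\frac{x-D_n(\hat Z)}{\sqrt{nv/N}}\bigg)+O(n^{-1/2}).
\]
By Lemma~\ref{lm:lip} and \eqref{eq:mom}, $\E[|nv/N-\tau|1_{\mathcal E}]\le C/\sqrt n$. Moreover, $\sup_y|\Phi(y/\sqrt a)-\Phi(y/\sqrt\tau)|\le C|a-\tau|$ for $a>0$. Consequently,
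\begin{equation}\label{eq:decouple}
\bP[T_n\le x]=\E\phi(D_n(\hat Z))+O(n^{-1/2}).
\end{equation}

\emph{Step 3: a variation bound.}
Let $\zeta:=\sqrt n((U,U,V,V)-\theta)$. Let $\psi^0$ equal $\psi$ on the union of the sets $A_s$, $|s-\theta|\le\delta$, and vanish elsewhere. This function is bounded. For $z\in\bR^4$ define
\[
H(z):=\sqrt n\,\E\big[\psi^0\,1_{\{z_1\le\zeta_1\}}1_{\{z_2\ge\zeta_2\}}1_{\{z_3\le\zeta_3\}}1_{\{z_4\ge\zeta_4\}}\big].
\]
Each $\zeta_j$ has a density bounded by $n^{-1/2}$, so $H$ is $C$-Lipschitz. Take a smooth probability density $\kappa$ supported in $[-n^{-1/2},n^{-1/2}]$, and set $\tilde H:=H*\kappa^{\otimes4}$ and $\Psi:=\phi\circ\tilde H$. Then
\begin{equation}\label{eq:Psi}
|\phi(D_n(z))-\Psi(z)|\le Cn^{-1/2}(1+|z|^2),\qquad z\in\bR^4.
\end{equation}
This follows from \eqref{eq:lin} for $|z|\le\delta\sqrt n$, and from $0\le\phi\le1$ otherwise.

For non-empty $B\subset\{1,2,3,4\}$, write $\partial_B:=\prod_{j\in B}\partial_j$ and identify $\bR^B$ with a coordinate subspace of $\bR^4$. The convolution replaces each indicator in $H$ by a function of $z_j$ with values in $[0,1]$ and derivative $\pm\kappa(z_j-\zeta_j)$. Thus
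\[
|\partial_B\tilde H(z)|\le h_B(z):=C\sqrt n\,\E\prod_{j\in B}\kappa(z_j-\zeta_j).
\]
The function $h_B$ depends only on the coordinates in $B$. For $l\ge1$ and any $j\in B$, its integral over $[-l,l]^B$ is at most $C\sqrt n\,\bP[|\zeta_j|\le l+1]\le Cl$.

By the chain rule, $|\partial_B\Psi|\le C\sum_{\mathcal P}\prod_{B'\in\mathcal P}h_{B'}$, where $\mathcal P$ runs over the partitions of $B$. The factors of each product depend on disjoint sets of coordinates, so the integral of the product factorises. We obtain
\begin{equation}\label{eq:var}
\int_{[-l,l]^B}|\partial_B\Psi(z)|\,dz\le Cl^4,\qquad l\ge1.
\end{equation}

\emph{Step 4: replacing $\hat Z$ by $Z$.}
The fundamental theorem of calculus, applied in each coordinate, gives
\[
\Psi(y)=\Psi(0)+\sum_{B\ne\emptyset}\int_{\bR^B}\partial_B\Psi(z)\Big(\prod_{j\in B}\sgn z_j\Big)1_{\mathcal O_z}(y)\,dz.
\]
Take expectations at $y=\hat Z$ and at $y=Z$, and divide $\bR^B$ into the shells $l-1<|z|_\infty\le l$. By Lemma~\ref{lm:orth} and \eqref{eq:var},
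\[
|\E\Psi(\hat Z)-\E\Psi(Z)|\le\frac C{\sqrt n}\sum_{l\ge1}l^5e^{-l}\le\frac C{\sqrt n}.
\]
Together with \eqref{eq:mom}, \eqref{eq:decouple} and \eqref{eq:Psi}, this proves \eqref{eq:main}.

Under the additional assumption, $|\phi(D_n(z))-\phi(\nabla R(\theta)\cdot z)|\le Cn^{-\gamma/2}|z|^{1+\gamma}$ for all $z$. Since $\E\phi(\nabla R(\theta)\cdot Z)=\Phi(x/\sigma)$, we get \eqref{eq:be}.
\end{proof}

To describe the limit laws without any non-degeneracy assumption, we use a first-order expansion. We prove it for dependent samples and nearby splits, as both are needed later. For a strictly stationary sequence, let $\alpha(j)$ be its strong mixing coefficients. We use two facts from \citet[Theorems 17.2.1 and 18.5.4]{IL}. Variables bounded by $1$ and separated by $j$ time steps have covariance at most $4\alpha(j)$ in absolute value. If $\sum_j\alpha(j)<\infty$ and the sequence is bounded, then its centred sums divided by $\sqrt n$ have a centred normal limit, possibly degenerate, whose variance is the sum of all autocovariances.

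Let $\hat R(s)$ be the estimator $\widehat\cor_{A_s}$, set to $0$ if $s$ is not a split. Put
\[
\bG_nf:=n^{-1/2}\sum_{i=1}^n\big(f(\xi_i)-\E f\big),\qquad G_n:=\bG_n(\psi1_A),\qquad S_n:=-\bG_nJ_\theta.
\]

\begin{proposition}\label{pr:exp}
Let $(\xi_i)$ be strictly stationary, with the law of $(X,Y)$ as its marginal law and with $\sum_j\alpha(j)<\infty$. Then $\hat Z=S_n+o_\bP(1)$ and, for every $L>0$,
\[
\sup_{|u|\le L}\Big|\sqrt n\big(\hat R(\theta+u/\sqrt n)-R(\theta)\big)-G_n-D_n(u+S_n)\Big|\pto0.
\]
\end{proposition}

\begin{proof}
For $|f|\le1$ we have $\var(\bG_nf)\le\E|f|+2\sum_{j\ge1}\min(4\alpha(j),2\E|f|)$. This bound is finite, and it tends to $0$ as $\E|f|\to0$. Hence $\bG_n(w1_A)$ and $S_n$ are tight, and for fixed $z$,
\begin{equation}\label{eq:equi}
\bG_n\big(w1_{A_{\theta+z/\sqrt n}}-w1_A\big)\pto0,\qquad \bG_n\big(J_{\theta+z/\sqrt n}-J_\theta\big)\pto0.
\end{equation}
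The convergence is uniform over bounded sets of $z$. To see this, take a finite grid of mesh $\varepsilon$. Each $A_{\theta+z/\sqrt n}$ lies between two rectangles indexed by grid points, whose probabilities differ by at most $4\varepsilon/\sqrt n$. If $f$ is the positive or negative part of a coordinate of $w$, then $\bG_n(f1_{A_{\theta+z/\sqrt n}})$ lies between the corresponding values for these two rectangles, up to $C\varepsilon$. The same argument applies to $J$, and $\varepsilon$ is arbitrary.

We now invert, as in \cite{Gho}. Let $\hat\theta(u)=\theta+\hat Z(u)/\sqrt n$ be the vector of order statistics for the split $\theta+u/\sqrt n$. Counting observations as in Lemma~\ref{lm:orth}, we see that $\hat Z_j(u)\le z_j$ is equivalent to
\[
z_j+\big(\bG_nJ_{\theta+z/\sqrt n}\big)_j\ge u_j+O(n^{-1/2}).
\]
This remains true in the presence of ties. Taking $z_j=(u+S_n)_j\pm\varepsilon$ and using the uniform version of \eqref{eq:equi}, we get $\hat Z(u)=u+S_n+o_\bP(1)$, uniformly in $|u|\le L$. By \eqref{eq:equi} again,
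\[
\hat R(\theta+u/\sqrt n)=g\Big(m(\hat\theta(u))+\frac{\bG_n(w1_A)+o_\bP(1)}{\sqrt n}\Big)=R(\hat\theta(u))+\frac{G_n+o_\bP(1)}{\sqrt n},
\]
uniformly in $|u|\le L$. Finally, $\sqrt n(R(\hat\theta(u))-R(\theta))=D_n(\hat Z(u))$, and the $D_n$ have a common Lipschitz constant.
\end{proof}

\begin{theorem}\label{th:clt}
Let the sample be i.i.d.\ and let $\theta\in\cS$ be arbitrary.
\begin{enumerate}
\item[(a)] The sequence $(T_n)$ is tight. It converges in law to $\cN(0,v)$ if and only if $v\ge\tau$ and $D_n(Z)\dto\cN(0,v-\tau)$.
\item[(b)] If $R$ is differentiable at $\theta$, then $T_n\dto\cN(0,\sigma^2)$, with $\sigma^2$ as in \eqref{eq:be}. This is the case for Lebesgue almost every $\theta\in\cS$.
\item[(c)] If $\Sigma$ is invertible, then $(T_n,\hat Z)$ converges in law to a Gaussian vector if and only if $R$ is differentiable at $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
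The vector $J_\theta$ is almost surely constant on $A$, and $\E[\psi1_A]=0$. So $G_n$ and $S_n$ are uncorrelated, and $(G_n,S_n)\dto(G,Z)$. By the Arzel\`a--Ascoli theorem, every subsequence of $(D_n)$ has a further subsequence converging locally uniformly to a Lipschitz function $D$ with $D(0)=0$. Along it, Proposition~\ref{pr:exp} gives
\begin{equation}\label{eq:sub}
(T_n,\hat Z)\dto(G+D(Z),Z).
\end{equation}
Hence $(T_n)$ is tight, and $\E e^{itT_n}-e^{-\tau t^2/2}\E e^{itD_n(Z)}\to0$ for all $t$. This proves (a).

If $R$ is differentiable at $\theta$, then $D(z)=\nabla R(\theta)\cdot z$. This gives the limit in (b) and one implication in (c). The last claim of (b) follows from Lemma~\ref{lm:lip} and Rademacher's theorem.

Conversely, let $(T_n,\hat Z)$ converge to a Gaussian vector $(T,Z)$. By \eqref{eq:sub}, every subsequential limit $D$ satisfies $D(Z)=\E[T\mid Z]$, which is a fixed affine function of $Z$. As $Z$ has full support and $D(0)=0$, the whole sequence $D_n$ converges locally uniformly to one linear map $D$. For small $y\ne0$, take $n=[|y|^{-2}]$. Then
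\[
|R(\theta+y)-R(\theta)-D(y)|\le n^{-1/2}\sup_{|z|\le1}|D_n(z)-D(z)|=o(|y|).\qedhere
\]
\end{proof}

If the joint and marginal densities are smooth and positive, then $R$ is smooth and \eqref{eq:be} holds with $\gamma=1$ at every split. This covers the Gaussian and stable vectors in Examples~5 and~6 of \cite{PJPW}.

\begin{remark}[The cost of estimating the set]
By the delta method, $\sqrt n(\overline\cor_A-R(\theta))=G_n+o_\bP(1)$, so $\tau$ is the asymptotic variance for a known set. Estimating the set adds $\nabla R(\theta)^T\Sigma\nabla R(\theta)$. If $X$ and $Y$ are independent, then $R\equiv0$ and $\sigma^2=\tau=1/((q_1-p_1)(q_2-p_2))$.

Conversely, suppose that $(X,Y)$ has a positive continuous density and that the added term vanishes at almost every split. Then $R$ is constant on the convex set $\cS$. Shrinking the rectangle to a point shows that the constant is $0$, so $X$ and $Y$ are independent by Theorem~1 of \cite{JJP}. For dependent vectors of this type, estimating the set therefore increases the variance on a set of splits of positive measure.
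\end{remark}

The next two examples show that the above statements are sharp.

\begin{example}[A bounded positive copula density]\label{ex:a}
Let $(U,V)$ have the density $1+a(u)(v-\frac12)$ on $(0,1)^2$, where
\[
|a|\le1,\qquad\int_0^1a(u)\,du=\int_{1/4}^{3/4}a(u)\,du=\int_{1/4}^{3/4}ua(u)\,du=0.
\]
Let $X=Q(U)$ and $Y=Q(V)$, where $Q\colon(0,1)\to\bR$ is an increasing diffeomorphism equal to the identity on $[\frac18,\frac78]$. Then $(X,Y)$ has full support. For $\theta=(\frac14,\frac34,\frac14,\frac34)$, the conditional margins on $A$ are uniform and uncorrelated. Thus $R(\theta)=0$, $\psi(x,y)=192(x-\frac12)(y-\frac12)$ and $\tau=4$. Formula \eqref{eq:lin} gives
\[
R(\theta+z)=\frac12\int_0^{z_1}a(\tfrac14+t)\,dt+\frac12\int_0^{z_2}a(\tfrac34+t)\,dt+O(|z|^2).
\]
We make four choices of $a$, writing $t^\pm:=\max(\pm t,0)$.

\emph{Normality can fail.} For $a=1_{(3/4,1)}-1_{(0,1/4)}$ we get
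\[
T_n\dto G+\tfrac12(Z_1^-+Z_2^+).
\]
The limit has mean $\sqrt{3/(32\pi)}$ and is not normal. Otherwise, dividing characteristic functions would show that the non-negative and non-constant variable $Z_1^-+Z_2^+$ is normal. So Theorem~4 of \cite{PJPW} does not extend to $\hat A$ under its own assumptions.

\emph{The exponent in \eqref{eq:be} is exact.} Let $\gamma\in(0,1)$ and $a(u)=((u-\frac34)^+)^\gamma-((\frac14-u)^+)^\gamma$. Then \eqref{eq:be} applies with $\nabla R(\theta)=0$, and
\[
D_n(z)=\frac{(z_1^-)^{1+\gamma}+(z_2^+)^{1+\gamma}}{2(1+\gamma)\,n^{\gamma/2}}+O(|z|^2/\sqrt n).
\]
By \eqref{eq:main}, $\bP[T_n\le0]=\frac12-(c+o(1))n^{-\gamma/2}$ with $c>0$.

\emph{The order in \eqref{eq:main} is optimal.} Let $a$ be smooth with $a(\frac34)\ne0$, so that $R$ is smooth and $\partial_2R\ne0$ near $\theta$. Let $q_1$ vary in a short interval around $\frac34$, and denote the left side of \eqref{eq:main} by $e_n(q_1)$. If $nq_1-[nq_1]<\frac12$, then $q_1$ and $q_1+\frac1{2n}$ give the same estimator. The two versions of $T_n$ then differ by a constant of exact order $n^{-1/2}$. The two approximating laws are at Kolmogorov distance $O(1/n)$ and have densities bounded below on $[-1,1]$. Hence $e_n(q_1)+e_n(q_1+\frac1{2n})\ge2c/\sqrt n$. So the sets $\{e_n\ge c/\sqrt n\}$ have measure bounded away from zero, and some fixed $q_1$ belongs to infinitely many of them. The same argument applies to \eqref{eq:be} with $\gamma=1$.

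\emph{Joint convergence is needed in Theorem~\ref{th:clt}(c).} Let $\Sigma_0$ be the covariance matrix of $(Z_1,Z_2)$, which does not depend on $a$. Let $e(t)\in\bR^2$ be the unit vector with angle $\log\log(1/|t|)$. For small $\varepsilon>0$ we can choose $a$ with $(a(\frac14+t),a(\frac34+t))^T=\varepsilon\Sigma_0^{-1/2}e(t)$ for all small $t\ne0$. Since $e(t/\sqrt n)-e(1/\sqrt n)\to0$ for $t\ne0$, dominated convergence gives
\[
D_n(z)-\tfrac\varepsilon2\,e(1/\sqrt n)^T\Sigma_0^{-1/2}(z_1,z_2)^T\to0.
\]
Thus $T_n\dto\cN(0,4+\varepsilon^2/4)$. But $D_n$ does not converge, so $R$ is not differentiable at $\theta$.
\end{example}

\begin{example}[Failure at all splits with equal levels]\label{ex:diag}
Let $X$ be standard normal. Let $Y=X$ with probability $\varepsilon\in(0,1)$, and otherwise let $Y$ be an independent copy of $X$, the choice being independent of these variables. Take $\theta=(p,q,p,q)$. Then $\psi(x,x)=(1-R(\theta))\tilde x^2/m_1(\theta)$, and its values $c_p,c_q$ at $x=Q_X(p)$ and $x=Q_X(q)$ are positive. By \eqref{eq:lin}, $D_n$ converges to a linear function plus
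\[
\varepsilon c_q\min(z_2,z_4)-\varepsilon c_p\max(z_1,z_3).
\]
As $\Sigma$ is invertible, the limit of $T_n$ has a negative mean. So there is no centred normal limit for any $0<p<q<1$.
\end{example}

\section{Distribution of the sample conditional autocorrelation function}\label{S:ts}

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary with a continuous and strictly increasing marginal distribution function $F$, and put $U_t:=F(X_t)$. For $h\ge1$, let $R_h$ and $\psi^{(h)}$ be the objects of Section~\ref{S:prelim} for the vector $(X_0,X_h)$ and the split $\theta=(p,q,p,q)$. The conditional autocorrelation is
\[
\rho_A(h)=r_h(p,q):=R_h(p,q,p,q),
\]
defined on the open set $\cS_h$ of pairs $(p,q)$ with $\bP[(X_0,X_h)\in A]>0$. As in \cite{PJPW}, its estimator $\hat\rho_A(h)$ is $\widehat\cor_A$ computed from $(X_t,X_{t+h})_{t=1}^n$.

The splits $(p,q,p,q)$ form a null set in $\bR^4$, and by Example~\ref{ex:diag} all of them can be exceptional. For a time series, however, the two margins have nearly the same sample quantiles. Only the differentiability of $r_h$ then matters.

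\begin{theorem}\label{th:mix}
Assume that $\sum_j\alpha(j)<\infty$ and $(p,q)\in\cS_1\cap\dots\cap\cS_d$. Then the vectors $\sqrt n(\hat\rho_A(h)-\rho_A(h))_{h=1}^d$ are tight. If $r_1,\dots,r_d$ are differentiable at $(p,q)$, which holds for almost every such pair, then
\[
\sqrt n\big(\hat\rho_A(h)-\rho_A(h)\big)_{h=1}^d\dto\cN_d(0,\Gamma),\qquad\Gamma_{hh'}:=\sum_{t\in\mathbb Z}\cov(\eta_{0,h},\eta_{t,h'}),
\]
where
\[
\eta_{t,h}:=(\psi^{(h)}1_A)(X_t,X_{t+h})-\nabla r_h(p,q)\cdot\big(1_{\{U_t\le p\}}-p,\ 1_{\{U_t\le q\}}-q\big).
\]
\end{theorem}

\begin{proof}
The sequence $(X_t,X_{t+h})$ has summable mixing coefficients, so Proposition~\ref{pr:exp} applies. Let $S_n'$ consist of the first two coordinates of $S_n$. The last two are the same sums shifted by $h$ time steps, so $S_n=(S_n',S_n')+O(h/\sqrt n)$. By the Lipschitz property of $R_h$,
\[
\sqrt n\big(\hat\rho_A(h)-\rho_A(h)\big)=G_n+\sqrt n\Big(r_h\big((p,q)+S_n'/\sqrt n\big)-r_h(p,q)\Big)+o_\bP(1).
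\]
The function $r_h$ is locally Lipschitz on $\cS_h$. This gives tightness and, by Rademacher's theorem, differentiability almost everywhere. At a point of differentiability, the right side equals $n^{-1/2}\sum_{t=1}^n\eta_{t,h}+o_\bP(1)$. The vector $(\eta_{t,h})_{h\le d}$ is a bounded centred function of $X_t,\dots,X_{t+d}$. The central limit theorem for mixing sequences and the Cram\'er--Wald device complete the proof.
\end{proof}

For instance, the noisy MA(1) processes of \cite{PJPW} are $1$-dependent, and their univariate and bivariate densities are smooth and positive. For them the theorem holds at every split. For an i.i.d.\ series, the limit is distribution-free and we also obtain a rate.

\begin{theorem}\label{th:iid}
Let $\{X_t\}$ be i.i.d.\ and $0<p<q<1$. Then $(q-p)\sqrt n\,(\hat\rho_A(h))_{h=1}^d\dto\cN_d(0,I)$. Moreover, for each $h\ge1$ there is $C=C(F,p,q,h)$ such that
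\[
\sup_{x\in\bR}\big|\bP[(q-p)\sqrt n\,\hat\rho_A(h)\le x]-\Phi(x)\big|\le\frac C{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Here $r_h\equiv0$ and $\eta_{t,h}=(q-p)^{-2}e_te_{t+h}$, where the variables $e_t:=\tilde X_t1_{\{p\le U_t\le q\}}$ are i.i.d.\ with mean $0$ and variance $q-p$. Products corresponding to different pairs $(t,h)$ are uncorrelated. So $\Gamma=(q-p)^{-2}I$, and the first claim follows from Theorem~\ref{th:mix}.

For the rate, let $s_1,s_2$ be the order statistics of $U_1,\dots,U_n$ of ranks $[np]+1$ and $[nq]$. Put
\[
I:=\{1\le t\le n\colon s_1<U_t<s_2\},\qquad I':=\{t\in I\colon t+h\in I\},\qquad N:=|I'|,
\]
and $\cG:=\sigma(I,(X_t)_{t\notin I})$. By the one-dimensional form of Step~1 in the proof of Theorem~\ref{th:main}, given $\cG$, the variables $(X_t)_{t\in I}$ are i.i.d.\ with the law of $X_0$ conditioned on $s_1<U_0<s_2$. Let $\varepsilon_t$ be $X_t$ standardised by the mean and variance of this law.

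As in \eqref{eq:mom}, $\E|N/n-(q-p)^2|\le C/\sqrt n$. At a cost of $O(n^{-1/2})$, we may therefore restrict attention to the $\cG$-measurable event on which $N\ge cn$ and $|(s_1,s_2)-(p,q)|\le\delta$. There the $\varepsilon_t$, $t\in I$, are uniformly bounded.

The ranks of an observation in the windows $\{1,\dots,n\}$ and $\{1+h,\dots,n+h\}$ differ by at most $h$. So the set of $t$ used by $\hat\rho_A(h)$ differs from $I'$ in $O(h)$ elements. Outside an event of probability $O(1/n)$, the set $\hat A$ lies in a fixed compact set. Correlation is unchanged by standardisation, and the gradient of $g$ at $\mu:=(1,0,0,0,1,1)$ is the fourth coordinate vector. Outside that event we thus get, as in \eqref{eq:taylor},
\begin{equation}\label{eq:ts}
\big|\sqrt N\hat\rho_A(h)-W\big|\le CN^{-1/2}(1+|M|^2),
\end{equation}
where
\[
W:=\frac1{\sqrt N}\sum_{t\in I'}\varepsilon_t\varepsilon_{t+h},\qquad M:=\frac1{\sqrt N}\sum_{t\in I'}\big(w(\varepsilon_t,\varepsilon_{t+h})-\mu\big).
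\]
On the exceptional event we replace $\sqrt N\hat\rho_A(h)$ by $W$, so that \eqref{eq:ts} holds throughout.

Call $t$ \emph{odd} or \emph{even} according to the parity of $[t/h]$. Every pair $(t,t+h)$ has one index of each kind. Let $\cH$ be generated by $\cG$ and the $\varepsilon_t$ with even $t\in I$. Given $\cH$, both $W$ and $M-\E[M\mid\cH]$ have the form required in Lemma~\ref{lm:cs}, with one summand for each odd index occurring in a pair.

The conditional variance of $W$ is $v=N^{-1}\sum c_t^2$, where the sum is over odd $t\in I$ and $c_t$ is the sum of $\varepsilon_{t'}$ over $t'\in\{t-h,t+h\}\cap I$. Given $\cG$, each summand of $v$ or of $M$ is independent of all but at most two other summands. Hence
\[
\E[v\mid\cG]=1,\qquad\var(v\mid\cG)\le C/N,\qquad\E[|M|^2\mid\cG]\le C.
\]
On $\{v\ge\frac12\}$, apply Lemma~\ref{lm:cs} given $\cH$, with $L=1+|\E[M\mid\cH]|^2$. It shows that the conditional law of $(q-p)\sqrt n\hat\rho_A(h)$ is within Kolmogorov distance $CL/\sqrt n$ of $\cN(0,(q-p)^2nv/N)$. This normal law is within $C|(q-p)^2nv/N-1|$ of $\cN(0,1)$. Both errors have expectation $O(n^{-1/2})$, and $\bP[v<\frac12\mid\cG]\le C/N$.
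\end{proof}

\section{Applications to interval estimation and serial dependence detection}\label{S:app}

\subsection{Confidence intervals valid at every split}

A statistician does not know whether the chosen split is exceptional. We therefore construct an interval that covers both cases. It combines the evaluation of a functional at perturbed arguments, as in \cite{Dum}, with maximisation over a confidence set for a nuisance parameter, as in \cite{BB}.

Let the sample be i.i.d. Let $\hat\tau$ be $\tau$ with the law of $(X,Y)$ replaced by the empirical law and $A$ replaced by $\hat A$. Let $\hat\Sigma$ be the sample covariance matrix of the vectors $J_{\hat\theta}(\xi_i)$, which depend only on the ranks. Both estimators are consistent, by the law of large numbers, since replacing $\hat\theta$ by $\theta$ changes $O_\bP(\sqrt n)$ indicators.

Given the data, take independent $G^*\sim\cN(0,\hat\tau)$ and $Z^*\sim\cN_4(0,\hat\Sigma)$. Fix $\beta\in(0,1)$ and $L>0$. Let $\hat c(u)$ be the conditional $(1-\beta)$-quantile of
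\[
\Big|G^*+\sqrt n\Big(\hat R\big(\theta+\tfrac{u+Z^*}{\sqrt n}\big)-\hat R\big(\theta+\tfrac u{\sqrt n}\big)\Big)\Big|,
\]
and put $\hat c:=\sup_{|u|_\infty\le L}\hat c(u)$.

\begin{theorem}\label{th:ci}
If $\tau>0$, then $\hat c=O_\bP(1)$ and
\[
\liminf_{n\to\infty}\bP\big[|\widehat\cor_A-R(\theta)|\le\hat c/\sqrt n\big]\ge1-\beta-8\Phi(-2L).
\]
If in addition $R$ is differentiable at $\theta$, then $\hat c\pto\sigma\,\Phi^{-1}(1-\beta/2)$.
\end{theorem}

\begin{proof}
It suffices to argue along a subsequence on which $D_n\to D$ locally uniformly. Put $f_y(z):=D(y+z)-D(y)$, and let $c(y)$ be the $(1-\beta)$-quantile of $|G+f_y(Z)|$. The function $c$ is bounded because $D$ is Lipschitz. By Proposition~\ref{pr:exp}, uniformly over bounded $u$ and $z$,
\[
\sqrt n\Big(\hat R\big(\theta+\tfrac{u+z}{\sqrt n}\big)-\hat R\big(\theta+\tfrac u{\sqrt n}\big)\Big)=f_{u+S_n}(z)+o_\bP(1).
\]
Since $\tau>0$, the distribution function of $|G+f_y(Z)|$ is continuous and strictly increasing on $[0,\infty)$. Its quantile is therefore continuous under perturbations of $(\tau,\Sigma)$ and locally uniform perturbations of $f_y$. By compactness, this continuity is uniform over bounded $y$. As $S_n$ is tight,
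\[
\sup_{|u|_\infty\le L}|\hat c(u)-c(u+S_n)|\pto0.
\]
In particular, $\hat c=O_\bP(1)$.

If $|S_n|_\infty\le L$, the choice $u=-S_n$ gives $\hat c\ge c(0)-o_\bP(1)$. By \eqref{eq:sub}, $|T_n|$ converges in law to a continuous variable with $(1-\beta)$-quantile $c(0)$. Also, $\limsup\bP[|S_n|_\infty>L]\le8\Phi(-2L)$, because $\var Z_j\le\frac14$. This proves the coverage bound. If $D$ is linear, then $c(y)=\sigma\Phi^{-1}(1-\beta/2)$ for all $y$.
\end{proof}

For $L=3$, the term $8\Phi(-2L)$ is below $10^{-8}$, and it can be absorbed into $\beta$. The interval is then valid at the exceptional splits of Examples~\ref{ex:a} and~\ref{ex:diag}. At almost every split, it is asymptotically as short as the normal interval of level $1-\beta$ with known $\sigma$.

\subsection{Testing serial independence}

In \cite{PJPW}, critical values for $\hat\rho_A(h)$ are obtained by simulation from a known $F$ or by the bootstrap. Theorem~\ref{th:iid} gives them in closed form. For every $F$ as in Section~\ref{S:ts}, the test that rejects the i.i.d.\ hypothesis when
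\[
|\hat\rho_A(h)|>\frac{\Phi^{-1}(1-\beta/2)}{(q-p)\sqrt n}
\]
has type I error $\beta+O(n^{-1/2})$. Under the same hypothesis,
\[
n(q-p)^2\sum_{h=1}^d\hat\rho_A(h)^2\dto\chi^2_d,
\]
which gives a conditional counterpart of the trimmed portmanteau test of \cite{LN}. By Proposition~\ref{pr:exp}, this statistic tends to infinity in probability for every stationary series with such a margin, summable mixing coefficients, and $\rho_A(h)\ne0$ for some $h\le d$.

\end{document}
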